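\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\bw}{\mathbf{w}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\ebb}{\mathbb{E}}
\newcommand{\rbb}{\mathbb{R}}
\newcommand{\ibb}{\mathbb{I}}
\newcommand{\ecal}{\mathcal{E}}
\newcommand{\ocal}{\mathcal{O}}
\newcommand{\gep}{\varepsilon}

\title{A Short Convergence Proof for\\ Stochastic Proximal AUC Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lei and Ying proved that their stochastic proximal algorithm for AUC maximization converges with high probability at the rate $\widetilde{\ocal}(1/\sqrt T)$ for convex regularizers, and at the rate $\widetilde{\ocal}(1/T)$ under quadratic growth. We give a short proof of both results and of their bound on the iterates. We write the algorithm as a perturbed least squares iteration and apply concentration to differences of losses instead of gradient noise. The variance is then absorbed entirely by the excess risk, and each rate follows by summing the same one-step inequality. No truncation or induction on the rate is needed. The conclusions are also somewhat stronger: they hold for all iterations at once, the bound on the iterates has no factor $\log T$, and the step sizes for the fast rate need not depend on the horizon or the confidence level.
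\end{abstract}

\section{Introduction}

The area under the ROC curve (AUC) of a linear score $x\mapsto\bw^\top x$ is the probability that the score orders a random positive and a random negative example correctly. Let $(x,y)$ and $(x',y')$ be independent draws from a distribution $\rho$ on $\rbb^d\times\{\pm1\}$, and let $p=\Pr(y=1)\in(0,1)$. With the square loss as a surrogate, AUC maximization becomes
\begin{equation}\label{objective}
\min_{\bw\in\rbb^d}\big\{\phi(\bw):=f(\bw)+\Omega(\bw)\big\},\qquad
f(\bw)=p(1-p)\,\ebb\big[(1-\bw^\top(x-x'))^2\,\big|\,y=1,y'=-1\big],
\end{equation}
where $\Omega:\rbb^d\to[0,\infty)$ is convex and $\Omega(0)=0$.

The algorithm SPAUC of \citet{LY} solves \eqref{objective} from a stream of single examples. Its analysis has to deal with two difficulties. The gradients are biased, because they use running estimates of $p$ and of the class means. They also have no a priori uniform bound, because the iterates are never projected. This paper gives a simpler way to handle both.

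\subsection{Related Work}

Three lines of work are relevant.

The first concerns streaming AUC maximization. \citet{YWL} recast \eqref{objective} as a saddle point problem, and \citet{NYL} studied a proximal method with known class means. \citet{LY} dispensed with both known means and a bounded domain. Their analysis is related to that of \citet{LT} for mirror descent, and we know of no simpler proof of their theorems. All comparisons below refer to the 2019 arXiv version of their paper.

The second bounds the gradient-noise martingale of stochastic gradient descent. The variance of this martingale involves the distance to the solution, which is itself the quantity to be bounded. This circularity has been resolved by induction \citep{RSS,PRS,Kar26}, by a generalized Freedman inequality \citep{HLR}, and by iterated exponential supermartingale bounds \citep{CMZ}. Lei and Ying also use this martingale. They bound its conditional variance by a multiple of $\phi(\bw_t)\|\bw_t-\bc\|^2$, where $\bc$ is a minimizer, and offset part of it against the excess risk. The part $\phi(\bc)\|\bw_t-\bc\|^2$ remains. It leads to a separate boundedness argument followed by a truncated martingale for the general rate, and to an induction for the fast rate.

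The third converts regret bounds into risk bounds when the variance of the excess loss is controlled by its mean \citep{Zhang,KT,Mehta}; see also \citet{Kar13} for pairwise losses and \citet{HZC} for improper predictors. For the square loss, this variance condition goes back to \citet{LBW}. These conversions are stated for a fixed loss with bounded differences, so they do not apply directly to SPAUC. Our Lemma~\ref{lem:conversion} is a weighted version of the same argument.

\subsection{Main Contributions}

Our contribution is a reduction of SPAUC to this third approach. It rests on three observations.

\begin{itemize}
\item The loss used by SPAUC is $\|\hat M_t\bw-\hat b_t\|^2$ for a matrix $\hat M_t$ with two rows. The whole bias is therefore measured by one number, the distance from $(\hat M_t,\hat b_t)$ to an i.i.d.\ pair $(M_t,b)$.
\item The usual convexity step discards a term $\|\hat M_t(\bw_t-\bc)\|^2$. If it is kept, it pays for replacing $\hat M_t$ by $M_t$ in the quadratic part of the loss, up to an error of \emph{second} order. This gives a pathwise one-step inequality in terms of i.i.d.\ losses.
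\item The differences of these losses have variance at most a deterministic multiple of the excess risk, with no remainder. One supermartingale then serves both rates, and it requires no prior knowledge that the iterates converge.
\end{itemize}

Table~\ref{tab:comparison} lists the steps that are removed. From \citet{LY} we retain the unbiased loss and the crude growth bound obtained by comparing with the origin; both are proved again here. We also use the standard proximal inequality \citep{DSST}, the absorption of squared gradients into the loss \citep{CLW,SST}, and the weighted summation of \citet{LSB}. The only probabilistic results quoted are the inequalities of Ville and of Hoeffding for vectors.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|l|l|}\hline
Step & \citet{LY} & This paper\\ \hline
Bias & seven scalar, vector and matrix bounds & one perturbation bound\\
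Squared gradients & two bounds on accumulated losses & absorbed within each step\\
Martingales & three separate estimates & one lemma\\
Bounded iterates & Bernstein, then splitting the time axis & one summation\\
General rate & truncation and Azuma's inequality & the same summation\\
Fast rate & Bernstein, then induction on the rate & one weighted summation\\ \hline
\end{tabular}
\caption{Structure of the two proofs.\label{tab:comparison}}
\end{table}

\noindent\textbf{Organization of the paper.} Section~\ref{sec:alg} recalls the algorithm and puts it in least squares form. Section~\ref{sec:results} states the theorems, Section~\ref{sec:proofs} proves them, and Section~\ref{sec:conclusion} concludes.

\section{The Algorithm}\label{sec:alg}

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm. Let $z_t=(x_t,y_t)$, $t\ge0$, be independent draws from $\rho$, with $\|x_t\|\le\kappa$ for some $\kappa\ge1$. We assume that the set $S^*$ of minimizers of $\phi$ is nonempty. We write $\phi^*$ for the minimal value and $\bw^*$ for the projection of $\bw$ onto $S^*$.

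Put $u=\ebb[x|y=1]$ and $v=\ebb[x|y=-1]$. Among $z_0,\ldots,z_{t-1}$, let $p_t$ be the fraction of positive examples, and let $u_t$ and $v_t$ be the means of the positive and negative inputs. The mean of an empty class is taken to be $0$; any vector of norm at most $\kappa$ would do. The loss at time $t$ is
\begin{multline*}
\hat F_t(\bw)=(1-p_t)\big(\bw^\top(x_t-u_t)\big)^2\ibb_{[y_t=1]}+p_t\big(\bw^\top(x_t-v_t)\big)^2\ibb_{[y_t=-1]}\\
+p_t(1-p_t)\big(1-\bw^\top(u_t-v_t)\big)^2 .
\end{multline*}
Given deterministic step sizes $\eta_t>0$, SPAUC starts at $\bw_1=0$ and sets
\begin{equation}\label{spauc}
\bw_{t+1}=\arg\min_{\bw\in\rbb^d}\Big\{\eta_t\langle\bw-\bw_t,\nabla\hat F_t(\bw_t)\rangle+\eta_t\Omega(\bw)+\tfrac12\|\bw-\bw_t\|^2\Big\}.
\end{equation}

Observe that $\hat F_t(\bw)=\|\hat M_t\bw-\hat b_t\|^2$, where
\[
\hat M_t=\begin{pmatrix}\sqrt{1-p_t}\,(x_t-u_t)^\top\ibb_{[y_t=1]}+\sqrt{p_t}\,(x_t-v_t)^\top\ibb_{[y_t=-1]}\\[2pt] \sqrt{p_t(1-p_t)}\,(u_t-v_t)^\top\end{pmatrix},
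\qquad
\hat b_t=\begin{pmatrix}0\\[2pt] \sqrt{p_t(1-p_t)}\end{pmatrix}.
\]
Define $M_t$ and $b$ by the same formulas with $(p,u,v)$ in place of $(p_t,u_t,v_t)$, and let
\[
F_t(\bw)=\|M_t\bw-b\|^2,\qquad \Delta_t=\|\hat M_t-M_t\|+\|\hat b_t-b\|.
\]
The matrix $M_t$ depends only on $z_t$, so it is independent of $\bw_t$.

\begin{proposition}\label{prop:ls}
\emph{(a)} We have $\|\hat M_t\|,\|M_t\|\le2\kappa$ and $\|\hat b_t\|,\|b\|\le\frac12$. In particular, $\|\nabla\hat F_t(\bw)\|^2\le16\kappa^2\hat F_t(\bw)$.

\emph{(b)} For all $\bw\in\rbb^d$ and $\bc\in S^*$,
\[
\ebb F_t(\bw)=f(\bw)\qquad\text{and}\qquad\ebb\|M_t(\bw-\bc)\|^2\le\phi(\bw)-\phi^*.
\]
\end{proposition}

\begin{proof}
(a) The squared norms of the two rows add up to at most $4\kappa^2(s+s(1-s))\le4\kappa^2$ for some $s\in[0,1]$. The bounds on $\hat b_t$ and $b$ are immediate, and $\nabla\hat F_t(\bw)=2\hat M_t^\top(\hat M_t\bw-\hat b_t)$.

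(b) By definition,
\[
\ebb F_t(\bw)=p(1-p)\Big(\mathrm{Var}(\bw^\top x|y=1)+\mathrm{Var}(\bw^\top x|y=-1)+\big(1-\bw^\top(u-v)\big)^2\Big).
\]
The bracket is the variance plus the squared mean of $1-\bw^\top(x-x')$ given $y=1$ and $y'=-1$. Hence $\ebb F_t=f$. Expanding the square now gives
\[
f(\bw)-f(\bc)=\langle\nabla f(\bc),\bw-\bc\rangle+\ebb\|M_t(\bw-\bc)\|^2 .
\]
Since $-\nabla f(\bc)\in\partial\Omega(\bc)$, we also have $\Omega(\bw)-\Omega(\bc)\ge-\langle\nabla f(\bc),\bw-\bc\rangle$. Adding the two relations finishes the proof.
\end{proof}

\section{Main Convergence Results}\label{sec:results}

The two assumptions below are those of \citet{LY}. After each theorem we explain how their statements follow from it.

\subsection{General Convergence Rates}

\begin{assumption}[Self-bounding property]\label{ass:self}
For some $A_1,A_2\ge0$, the regularizer has at every $\bw$ a subgradient $\Omega'(\bw)$ with $\|\Omega'(\bw)\|^2\le A_1\Omega(\bw)+A_2$.
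\end{assumption}

Let $C_1=\max\{A_1,16\kappa^2\}$. We call $p,\kappa,A_1,A_2$ and $\|\bw_1^*\|$ the \emph{problem parameters}.

\begin{theorem}\label{thm:general}
Let Assumption~\ref{ass:self} hold. Let the step sizes be nonincreasing, with $\eta_1\le(2C_1)^{-1}$ and
\begin{equation}\label{steps}
\sum_{t=1}^\infty\eta_t\sqrt{\frac{1+\log\log(et)}{t}}<\infty,\qquad\sum_{t=1}^\infty\eta_t^2<\infty.
\end{equation}
There is a constant $C_2$, depending only on the problem parameters and these two sums, such that for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{general-a}
\sup_{t\ge1}\|\bw_t-\bw_1^*\|^2+\sum_{t=1}^\infty\eta_t\big(\phi(\bw_t)-\phi^*\big)\le C_2\log\frac e\delta .
\end{equation}
On the same event, the averages $\bar\bw_T^{(1)}=\sum_{t\le T}\eta_t\bw_t/\sum_{t\le T}\eta_t$ satisfy
\begin{equation}\label{general-b}
\phi(\bar\bw_T^{(1)})-\phi^*\le C_2\Big(\sum_{t=1}^T\eta_t\Big)^{-1}\log\frac e\delta\qquad\text{for all }T\ge1.
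\end{equation}
\end{theorem}

This contains both theorems of \citet[Section~3.1]{LY}. They assume $\sum_t\eta_t\sqrt{(\log t)/t}<\infty$, which implies the first condition in \eqref{steps}. Their bound on the first $T$ iterates has $\log(2T/\delta)$ in place of $\log(e/\delta)$. Their rate has in its place
\[
\max\Big\{\sum_{t\le T}\eta_t^2,\ \sum_{t\le T}\eta_t/\sqrt t\Big\}\log^{3/2}(T/\delta),
\]
which is at least $\frac12\eta_1\log(e/\delta)$ for $T\ge2$. The case $T=1$ is trivial, since their constant may depend on $\delta$.

\begin{corollary}\label{cor:general}
Let Assumption~\ref{ass:self} hold and let $\eta_1\le(2C_1)^{-1}$. With probability at least $1-\delta$, the error $\phi(\bar\bw_T^{(1)})-\phi^*$ is
\begin{enumerate}
\item[(1)] $\ocal\big(T^{\theta-1}\log(e/\delta)\big)$ if $\eta_t=\eta_1t^{-\theta}$ with $\theta>1/2$;
\item[(2)] $\ocal\big(T^{-1/2}\log^{\beta/2}(eT)\log(e/\delta)\big)$ if $\eta_t=\eta_1(t\log^\beta(et))^{-1/2}$ with $\beta>2$.
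\end{enumerate}
\end{corollary}

Indeed, both sequences satisfy \eqref{steps}, and $\sum_{t\le T}\eta_t\ge T\eta_T$. Lei and Ying state the second case for $\beta>2$ as well, although their summability condition holds only for $\beta>3$. The iterated logarithm in \eqref{steps} covers the whole range.

\subsection{Fast Convergence Rates}

\begin{assumption}[Quadratic functional growth]\label{ass:growth}
For some $\sigma_\phi>0$ and all $\bw\in\rbb^d$, we have $\phi(\bw)-\phi^*\ge\sigma_\phi\|\bw-\bw^*\|^2$.
\end{assumption}

This holds whenever $\Omega$ is strongly convex. It also holds for $\Omega=0$. In that case $f(\bw)-\phi^*=(\bw-\bw^*)^\top Q(\bw-\bw^*)$ with $Q=\ebb M_t^\top M_t$. The set $S^*$ is a translate of $\ker Q$, so $\bw-\bw^*\perp\ker Q$. One may thus take for $\sigma_\phi$ the least positive eigenvalue of $Q$, or any positive number if $Q=0$.

\begin{theorem}\label{thm:fast}
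Let Assumptions~\ref{ass:self} and~\ref{ass:growth} hold, and let
\[
\eta_t=\frac{2}{\sigma_\phi t+2\sigma_f+\sigma_\phi t_1},\qquad\text{where }0\le\sigma_f\le\sigma_\phi\text{ and }t_1\ge32C_1/\sigma_\phi.
\]
Let $\bar\bw_t^{(2)}$ be the average of $\bw_1,\ldots,\bw_t$ in which $\bw_k$ has weight proportional to $k+t_1+1$. There is a constant $C_3$, depending only on the problem parameters and $\sigma_\phi$, such that for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{fast}
\|\bw_t-\bw_t^*\|^2\le\frac{C_3\Lambda_t}{t+t_1}\quad\text{and}\quad\phi(\bar\bw_t^{(2)})-\phi^*\le\frac{C_3\Lambda_t}{t}\qquad\text{for all }t\ge1,
\end{equation}
where $\Lambda_t=t_1+\log^2(et)\log(et/\delta)$.
\end{theorem}

The theorem of \citet[Section~3.2]{LY} is the case $t_1\ge32C_1\sigma_\phi^{-1}\log(2T/\delta)$ and $t\le T$, with $T>2$. There $\sigma_f=\sigma_\phi-\sigma_\Omega$, where $\sigma_\Omega\in[0,\sigma_\phi]$ is a strong convexity modulus of $\Omega$. The factor hidden in their $\widetilde{\ocal}(1/t)$ is of order $t_1\log(eT)+\log^2(eT)\log(T/\delta)$, so \eqref{fast} loses no logarithm.

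\section{Proofs}\label{sec:proofs}

Subsections~\ref{sec:step}--\ref{sec:conversion} contain one lemma each, and the last two subsections deduce the theorems. Throughout, Assumption~\ref{ass:self} holds and $\eta_t\le(2C_1)^{-1}$. We write
\[
\ecal_t=\phi(\bw_t)-\phi^*,\qquad\gamma_t=2\eta_t(1-C_1\eta_t)\in[\eta_t,2\eta_t],\qquad R_t=\Big(1+\sum_{k<t}\eta_k\Big)^{1/2}.
\]
For $\bc\in S^*$, define the observed excess loss $X_t(\bc)$ and its shortfall $Z_t(\bc)$ by
\[
X_t(\bc)=F_t(\bw_t)+\Omega(\bw_t)-F_t(\bc)-\Omega(\bc),\qquad Z_t(\bc)=\tfrac34\ecal_t-X_t(\bc).
\]
The letter $C$ and the symbol $\lesssim$ stand for constants that depend only on the problem parameters. They may also depend on the sums in \eqref{steps} in Subsection~\ref{sec:proof-general}, and on $\sigma_\phi$ in Subsection~\ref{sec:proof-fast}. They never depend on $d$, $t$, $t_1$ or $\delta$.

\subsection{One-step Progress Inequality}\label{sec:step}

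The first lemma holds on every sample path.

\begin{lemma}\label{lem:step}
We have $\|\bw_t\|\lesssim R_t$. Moreover, for every $\bc\in S^*$, with $\bh=\bw_t-\bc$ and $r=1+\|\bc\|$,
\begin{equation}\label{step}
\|\bw_{t+1}-\bc\|^2+\tfrac34\gamma_t\ecal_t\le\|\bh\|^2+\gamma_tZ_t(\bc)+C\eta_t\big(\Delta_tr\|\bh\|+\Delta_t^2\|\bh\|^2+\eta_tr^2\big).
\end{equation}
\end{lemma}

\begin{proof}
For the moment let $\bc\in\rbb^d$ be arbitrary, and put
\[
g=\nabla\hat F_t(\bw_t),\qquad G=\langle g,\bh\rangle+\Omega(\bw_t)-\Omega(\bc),\qquad H=\hat F_t(\bc)+\Omega(\bc).
\]
The function minimized in \eqref{spauc} is $1$-strongly convex. Compare its values at $\bc$ and $\bw_{t+1}$, and use $\Omega(\bw_{t+1})\ge\Omega(\bw_t)+\langle\Omega'(\bw_t),\bw_{t+1}-\bw_t\rangle$. This gives
\begin{align*}
\|\bw_{t+1}-\bc\|^2&\le\|\bh\|^2-2\eta_tG-2\eta_t\langle g+\Omega'(\bw_t),\bw_{t+1}-\bw_t\rangle-\|\bw_{t+1}-\bw_t\|^2\\
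&\le\|\bh\|^2-2\eta_tG+\eta_t^2\|g+\Omega'(\bw_t)\|^2 .
\end{align*}
Convexity of $\hat F_t$ shows that $0\le\hat F_t(\bw_t)+\Omega(\bw_t)\le G+H$. By Proposition~\ref{prop:ls}(a) and Assumption~\ref{ass:self}, it follows that $\|g+\Omega'(\bw_t)\|^2\le2C_1(G+H)+2A_2$. Therefore
\begin{equation}\label{basic}
\|\bw_{t+1}-\bc\|^2\le\|\bh\|^2-\gamma_tG+2\eta_t^2(C_1H+A_2).
\end{equation}
For $\bc=0$ we have $-G\le H\le\frac14$, so $\|\bw_{t+1}\|^2\le\|\bw_t\|^2+(\frac12+A_2/C_1)\eta_t$. This proves $\|\bw_t\|\lesssim R_t$.

Now let $\bc\in S^*$. Then $\Omega(\bc)\le\phi(0)\le\frac14$ and $\hat F_t(\bc)\le4\kappa^2r^2$, so $H\lesssim r^2$. It remains to compare $G$ with $X_t(\bc)$. Expanding both quadratics at $\bc$ gives the identity
\[
G-X_t(\bc)=\langle\nabla\hat F_t(\bc)-\nabla F_t(\bc),\bh\rangle+\big(2\|\hat M_t\bh\|^2-\|M_t\bh\|^2\big).
\]
The last bracket is at least $-2\Delta_t^2\|\bh\|^2$, because $\|M_t\bh\|\le\|\hat M_t\bh\|+\Delta_t\|\bh\|$. The vector
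\[
\nabla\hat F_t(\bc)-\nabla F_t(\bc)=2\hat M_t^\top\big((\hat M_t-M_t)\bc-(\hat b_t-b)\big)+2(\hat M_t-M_t)^\top(M_t\bc-b)
\]
has norm at most $8\kappa\Delta_tr$. Hence $G\ge X_t(\bc)-8\kappa\Delta_tr\|\bh\|-2\Delta_t^2\|\bh\|^2$. Substituting this and $X_t(\bc)=\frac34\ecal_t-Z_t(\bc)$ into \eqref{basic} proves \eqref{step}.
\end{proof}

\subsection{Approximation of the Coefficients}

For $\delta\in(0,1)$, let
\[
L=\log(e/\delta),\qquad\gep_t=\sqrt{\big(L+\log\log(et)\big)/t}.
\]
Since $L\ge1$, differentiation shows that $\gep_t$ is nonincreasing for $t\ge1$.

\begin{lemma}\label{lem:approx}
With probability at least $1-\delta/2$, we have $\Delta_t\lesssim\gep_t$ for all $t\ge1$.
\end{lemma}

\begin{proof}
The vectors $V_i=\big(\ibb_{[y_i=1]}-p,\ (x_i-u)\ibb_{[y_i=1]},\ (x_i-v)\ibb_{[y_i=-1]}\big)$ are independent and centered, and $\|V_i\|\le3\kappa$. Their average over $0\le i<t$ is
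\[
\bar V_t=\big(p_t-p,\ p_t(u_t-u),\ (1-p_t)(v_t-v)\big).
\]
For each $j\ge1$, apply Lemma~\ref{lem:hoeffding} with $n=2^j$ and failure probability $\delta/(4j^2)$. These probabilities sum to less than $\delta/2$. Outside the failure events, choosing $j$ with $2^{j-1}\le t<2^j$ gives $\|\bar V_t\|\lesssim\gep_t$ for every $t$.

It suffices to show that $\Delta_t\lesssim\|\bar V_t\|$. We have $p\|u_t-u\|\le p_t\|u_t-u\|+2\kappa|p_t-p|\lesssim\|\bar V_t\|$, and likewise $(1-p)\|v_t-v\|\lesssim\|\bar V_t\|$. By $|\sqrt{a'}-\sqrt a|\le|a'-a|/\sqrt a$, each square root in $(\hat M_t,\hat b_t)$ is within $|p_t-p|/\sqrt{p(1-p)}$ of its counterpart in $(M_t,b)$. These roots are at most $1$ and the vectors they multiply have norm at most $2\kappa$, so the claim follows.
\end{proof}

\subsection{From Excess Losses to Excess Risks}\label{sec:conversion}

The next lemma is the only probabilistic estimate that involves the iterates.

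\begin{lemma}\label{lem:conversion}
Let $\bc_k=\bw_1^*$ for all $k$, or let $\bc_k=\bw_k^*$ for all $k$. Let $a_k\ge0$ and $B>0$ be deterministic, with $a_kR_k^2\le B$ for all $k$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\sum_{k=1}^ta_kZ_k(\bc_k)\le CB\log(1/\delta)\qquad\text{for all }t\ge1.
\]
\end{lemma}

\begin{proof}
Projection is nonexpansive and $\bw_1=0$, so $\|\bc_k\|\le\|\bw_1^*\|+\|\bw_k\|\lesssim R_k$. Thus
\[
Y_k:=F_k(\bw_k)-F_k(\bc_k)=\big\langle M_k(\bw_k+\bc_k)-2b,\ M_k(\bw_k-\bc_k)\big\rangle
\]
satisfies $|Y_k|\lesssim R_k\|M_k(\bw_k-\bc_k)\|\lesssim R_k^2$. Let $\ebb_k$ denote expectation given $z_0,\ldots,z_{k-1}$, and put $\xi_k=\ebb_kY_k-Y_k$. By Proposition~\ref{prop:ls}(b), there is a constant $K>0$, depending only on the problem parameters, such that
\[
Z_k(\bc_k)=\xi_k-\tfrac14\ecal_k,\qquad|\xi_k|\le KR_k^2,\qquad\ebb_k\xi_k^2\le\ebb_kY_k^2\le KR_k^2\,\ecal_k .
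\]
Take $\lambda_k=a_k/(4KB)$, so that $\lambda_kKR_k^2\le\frac14$. Since $e^s\le1+s+s^2$ for $|s|\le1$,
\[
\ebb_ke^{\lambda_k\xi_k}\le1+\lambda_k^2KR_k^2\,\ecal_k\le e^{\lambda_k\ecal_k/4}.
\]
Hence $\exp\big(\sum_{k\le t}\lambda_kZ_k(\bc_k)\big)$ is a supermartingale starting at $1$. Lemma~\ref{lem:ville} gives the claim with $C=4K$.
\end{proof}

\subsection{Proof of the General Convergence Rates}\label{sec:proof-general}

We sum \eqref{step} with a fixed minimizer.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $D_k=\|\bw_k-\bw_1^*\|$, so that $D_k\lesssim R_k$. By \eqref{steps} and the monotonicity of $\eta_k$ and $\gep_k$,
\begin{equation}\label{sums}
\sum_{k=1}^\infty\eta_k\gep_k\lesssim\sqrt L,\qquad
\gep_kR_k^2\le\gep_1+\sum_{j<k}\eta_j\gep_j\lesssim\sqrt L,\qquad
\eta_kR_k^2\le\eta_1+\sum_{j<k}\eta_j^2\lesssim1.
\end{equation}
The last bound allows us to apply Lemma~\ref{lem:conversion} with $\bc_k=\bw_1^*$, $a_k=\gamma_k$, $B\lesssim1$ and failure probability $\delta/2$. With probability at least $1-\delta$, its conclusion holds together with that of Lemma~\ref{lem:approx}. On this event, summing \eqref{step} and using \eqref{sums} gives, for all $t$,
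\begin{equation}\label{summed}
D_{t+1}^2+\frac34\sum_{k=1}^t\eta_k\ecal_k\lesssim L+\sum_{k=1}^t\eta_k\gep_k\big(D_k+\gep_kR_k^2\big)\lesssim L+\sqrt L\max_{k\le t}D_k .
\end{equation}
For any $T$, the number $m=\max_{k\le T}D_k$ therefore satisfies $m^2\lesssim L+\sqrt L\,m$, and so $m\lesssim\sqrt L$. Inserting this into \eqref{summed} proves \eqref{general-a}. Jensen's inequality then gives \eqref{general-b}.
\end{proof}

\subsection{Proof of the Fast Convergence Rates}\label{sec:proof-fast}

We now sum \eqref{step} with the nearest minimizer and with quadratic weights.

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Let $D_k=\|\bw_k-\bw_k^*\|$ and $n_k=k+t_1+2\sigma_f/\sigma_\phi$, so that $\sigma_\phi\eta_k=2/n_k$. The condition on $t_1$ gives $C_1\eta_k\le\frac1{16}$, and hence $\frac34\gamma_k\ge\frac{11}8\eta_k$. By Assumption~\ref{ass:growth},
\[
\tfrac34\gamma_k\ecal_k\ge\tfrac14\eta_k\ecal_k+\tfrac98\sigma_\phi\eta_kD_k^2 .
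\]
Work on the event of Lemma~\ref{lem:approx}, and take $\bc=\bw_k^*$ in \eqref{step} at time $k$. Then $D_{k+1}\le\|\bw_{k+1}-\bc\|$. Since $r\lesssim R_k$, $D_k\lesssim R_k$ and $\eta_k\lesssim1/k\le\gep_k^2$, the last term of \eqref{step} is at most
\[
C\eta_k\big(\gep_kR_kD_k+\gep_k^2R_k^2\big)\le\tfrac18\sigma_\phi\eta_kD_k^2+C'\eta_k\gep_k^2R_k^2,
\]
where $C'=C+2C^2/\sigma_\phi$. Consequently,
\[
D_{k+1}^2+\tfrac14\eta_k\ecal_k\le(1-2/n_k)D_k^2+\gamma_kZ_k(\bw_k^*)+C'\eta_k\gep_k^2R_k^2 .
\]
Multiply by $W_k=n_k(n_k-1)$. Because $W_k(1-2/n_k)=W_{k-1}$, the sum telescopes:
\begin{equation}\label{telescoped}
W_tD_{t+1}^2+\frac1{2\sigma_\phi}\sum_{k=1}^t(n_k-1)\ecal_k\le W_0D_1^2+\sum_{k=1}^tW_k\gamma_kZ_k(\bw_k^*)+Cn_t\sum_{k=1}^t\gep_k^2R_k^2 .
\end{equation}

We have $W_0\le n_t(t_1+1)$, and for $k\le t$,
\[
R_k^2\lesssim\log(et),\qquad\gep_k^2\le\log(et/\delta)/k,\qquad W_k\gamma_k\le4n_t/\sigma_\phi .
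\]
So the first and third terms on the right of \eqref{telescoped} are at most $Cn_t\Lambda_t$. For the second, apply Lemma~\ref{lem:conversion} for each $t$, with $a_k=W_k\gamma_k\ibb_{[k\le t]}$, $B=Cn_t\log(et)$ and failure probability $\delta/(4t^2)$. This bounds it by $Cn_t\log(et)\log(et/\delta)$. By a union bound, with probability at least $1-\delta$, the left side of \eqref{telescoped} is at most $Cn_t\Lambda_t$ for all $t$.

For $k\ge1$, the numbers $n_k-1$, $n_k$, $k+t_1$ and $k+t_1+1$ agree up to a factor $1+3/t_1\lesssim1$. We conclude that
\[
D_{t+1}^2\lesssim\frac{\Lambda_t}{t+t_1+1}\qquad\text{and}\qquad\sum_{k=1}^t(k+t_1+1)\ecal_k\lesssim(t+t_1)\Lambda_t .
\]
The first inequality gives the distance bound in \eqref{fast} for $t\ge2$. For $t=1$ that bound follows from $D_1=\|\bw_1^*\|$ and $\Lambda_1\ge t_1+1$. The second inequality gives the bound on $\phi(\bar\bw_t^{(2)})$, by Jensen's inequality and $\sum_{k\le t}(k+t_1+1)\ge t(t+t_1)/2$.
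\end{proof}

\section{Conclusion}\label{sec:conclusion}

The high-probability guarantees for SPAUC follow from one pathwise inequality, a bound on the running means, and one supermartingale for the excess losses. The general rate and the fast rate come from two choices of minimizer and weights.

Two questions are left open. We have not determined the optimal logarithmic factor in Theorem~\ref{thm:fast}. The argument also relies on the square loss, both for the bias and for the variance, so other AUC surrogates would need substitutes for these two steps.

\appendix
\section{Lemmas}

We use two classical inequalities. The first is the Euclidean case of \citet[Theorem~3.5]{Pinelis}, and the second is due to \citet{Ville}.

\begin{lemma}[Hoeffding's inequality for vectors]\label{lem:hoeffding}
Let $V_0,\ldots,V_{n-1}$ be independent centered random vectors in a Euclidean space, with $\|V_i\|\le B$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
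\[
\max_{t\le n}\Big\|\sum_{i<t}V_i\Big\|\le B\sqrt{2n\log(2/\delta)} .
\]
\end{lemma}

\begin{lemma}[Ville's inequality]\label{lem:ville}
If $(N_t)_{t\ge0}$ is a nonnegative supermartingale with $N_0=1$, then $\Pr(\sup_tN_t\ge1/\delta)\le\delta$ for every $\delta\in(0,1)$.
\end{lemma}

\begin{thebibliography}{99}\small

\bibitem[Cesa-Bianchi et~al.(1996)]{CLW}
N.~Cesa-Bianchi, P.~M. Long, and M.~K. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. \emph{IEEE Transactions on Neural Networks}, 7(3), 1996.

\bibitem[Chen et~al.(2023)]{CMZ}
Z.~Chen, S.~T. Maguluri, and M.~Zubeldia. Concentration of contractive stochastic approximation: additive and multiplicative noise. arXiv:2303.15740, 2023.

\bibitem[Duchi et~al.(2010)]{DSST}
J.~Duchi, S.~Shalev-Shwartz, Y.~Singer, and A.~Tewari. Composite objective mirror descent. In \emph{COLT}, 2010.

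\bibitem[Harvey et~al.(2019)]{HLR}
N.~J.~A. Harvey, C.~Liaw, and S.~Randhawa. Simple and optimal high-probability bounds for strongly-convex stochastic gradient descent. arXiv:1909.00843, 2019.

\bibitem[Kakade and Tewari(2008)]{KT}
S.~M. Kakade and A.~Tewari. On the generalization ability of online strongly convex programming algorithms. In \emph{NIPS}, 2008.

\bibitem[Kar et~al.(2026)]{Kar26}
A.~Kar, S.~Chandak, R.~Singh, E.~Moulines, S.~Bhatnagar, and N.~Bambos. High-probability bounds for SGD under the Polyak--{\L}ojasiewicz condition with Markovian noise. arXiv:2603.14514, 2026.

\bibitem[Kar et~al.(2013)]{Kar13}
P.~Kar, B.~K. Sriperumbudur, P.~Jain, and H.~C. Karnick. On the generalization ability of online learning algorithms for pairwise loss functions. In \emph{ICML}, 2013.

\bibitem[Lacoste-Julien et~al.(2012)]{LSB}
S.~Lacoste-Julien, M.~Schmidt, and F.~Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.

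\bibitem[Lee et~al.(1998)]{LBW}
W.~S. Lee, P.~L. Bartlett, and R.~C. Williamson. The importance of convexity in learning with squared loss. \emph{IEEE Transactions on Information Theory}, 44(5), 1998.

\bibitem[Lei and Tang(2018)]{LT}
Y.~Lei and K.~Tang. Stochastic composite mirror descent: optimal bounds with high probabilities. In \emph{NeurIPS}, 2018.

\bibitem[Lei and Ying(2019)]{LY}
Y.~Lei and Y.~Ying. Stochastic proximal AUC maximization. arXiv:1906.06053, 2019. Journal version: \emph{Journal of Machine Learning Research}, 22(61):1--45, 2021.

\bibitem[Mehta(2017)]{Mehta}
N.~A. Mehta. Fast rates with high probability in exp-concave statistical learning. In \emph{AISTATS}, 2017.

\bibitem[Natole et~al.(2018)]{NYL}
M.~Natole, Y.~Ying, and S.~Lyu. Stochastic proximal algorithms for AUC maximization. In \emph{ICML}, 2018.

\bibitem[Pham et~al.(2025)]{PRS}
T.~Pham, A.~Rinaldo, and P.~Sarkar. Time-uniform concentration bounds for iterative algorithms. arXiv:2511.18273, 2025.

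\bibitem[Pinelis(1994)]{Pinelis}
I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability}, 22(4):1679--1706, 1994.

\bibitem[Rakhlin et~al.(2012)]{RSS}
A.~Rakhlin, O.~Shamir, and K.~Sridharan. Making gradient descent optimal for strongly convex stochastic optimization. In \emph{ICML}, 2012.

\bibitem[Srebro et~al.(2010)]{SST}
N.~Srebro, K.~Sridharan, and A.~Tewari. Smoothness, low noise and fast rates. In \emph{NIPS}, 2010.

\bibitem[van~der Hoeven et~al.(2023)]{HZC}
D.~van~der Hoeven, N.~Zhivotovskiy, and N.~Cesa-Bianchi. High-probability risk bounds via sequential predictors. arXiv:2308.07588, 2023.

\bibitem[Ville(1939)]{Ville}
J.~Ville. \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.

\bibitem[Ying et~al.(2016)]{YWL}
Y.~Ying, L.~Wen, and S.~Lyu. Stochastic online AUC maximization. In \emph{NIPS}, 2016.

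\bibitem[Zhang(2005)]{Zhang}
T.~Zhang. Data dependent concentration bounds for sequential prediction algorithms. In \emph{COLT}, 2005.

\end{thebibliography}

\end{document}
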